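# A Short Proof of the Multi-Observer Error Bound for Nonlinear Systems under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Yang, Murguia, Kuijper, and Nešić on state estimation for discrete-time nonlinear systems under sensor attacks. A fixed set of at most $q<p/2$ of the $p$ sensors is corrupted. Every set of $p-q$ or $p-2q$ sensors drives an observer that, when attack-free and suitably initialized, is practically input-to-state stable with respect to bounded noise and disturbances. The theorem states that the multi-observer estimator inherits a bound of the same type. We prove it from one two-sided distance estimate and a single use of the observer hypothesis. The elementary ingredients are known, and the simplification lies in how they are combined. The resulting gains are three times the largest gains in the bank. For $q\ge1$, an example shows that this factor cannot be lowered in the offset term.

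*Keywords:* Sensor attacks; multi-observer; nonlinear observers; input-to-state stability.

## 1. Introduction

A controller that receives its measurements over a network may be fed data chosen by an adversary. Such data need not be bounded and cannot be treated as noise. Redundant sensors offer a defence: the state may be recoverable even when an unknown minority of the measurements is false.

For linear plants, this problem is studied in [2, 3]. The authors of [3] run observers on different sets of sensors and select the estimate that agrees best with those obtained from its own subsets. In [1], Yang, Murguia, Kuijper, and Nešić extend this estimator to general discrete-time nonlinear plants. Their main result, [1, Theorem 2], is an Input-to-State Stability (ISS) type bound on its error. A continuous-time, noise-free counterpart is proved in [4] by the same route, and the recent sampled-data result [5, Theorem 5] refers back to that proof. Static relatives of the argument appear in sensor fusion [6, Theorem 2], in Byzantine optimization [7, Theorem 2], and in the metric-space median of Nemirovsky and Yudin, see [8, Section 3.2]. The factor three already occurs in [6] and [8].

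In this manuscript, we give a shorter proof of [1, Theorem 2], for the same estimator and with no additional hypothesis. The proofs in [1, 4] follow an attack-free candidate and the selected candidate separately. They attach comparison functions to the observers met along the way and then merge these functions. We compare the actual errors directly and introduce comparison functions only in the last line.

The idea is as follows. An attack-free estimate can stand in for the unknown state, so the distance from it to any candidate equals the true error of that candidate, up to a common tolerance. Every candidate is tested against at least one such estimate, and an attack-free candidate is tested against nothing else. The selection rule therefore chooses a candidate whose true error is nearly as small as that of any attack-free one. This way of reading a selection rule is familiar from minimum distance estimation [10, Chapter 6]. The lower half of our distance estimate is also used for attack isolation in [9, Proposition 4]. We claim a simpler proof, not a new geometric principle.

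Section 2 fixes the notation. Section 3 describes the estimator, states the noise-free result, and gives the example. Section 4 contains the general theorem, its proof, and a comparison with earlier proofs. Section 5 concludes.

## 2. Notation

The Euclidean norm is $|\cdot|$. For $v\in\mathbb R^p$ and $T\subseteq\{1,\dots,p\}$, the vector $v^T$ consists of the entries $v_i$, $i\in T$. For a sequence, $\|v\|_\infty:=\sup_{k\ge0}|v(k)|$, and $v\in l_\infty$ means that this number is finite.

A function $\gamma:[0,\infty)\to[0,\infty)$ is of class K if it is continuous, strictly increasing, and zero at zero. A continuous function $\beta(r,s)$ is of class KL if it is of class K in $r$ and decreases to zero as $s\to\infty$.

Both classes are closed under finite pointwise maxima. Indeed, continuity and zero limits pass to a finite maximum. To check monotonicity between two points, use a function that attains the maximum at the point where the value should be smaller.

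## 3. Multi-Observer Estimator (Noise-free Case)

Consider the plant

$$
x^+=f(x,u),\qquad y_i=h_i(x,u,a_i),\quad i=1,\dots,p, \tag{1}
$$

where $x\in\mathbb R^n$ is the state, $u$ is a known input, $y_i\in\mathbb R$ is the output of sensor $i$, and $a_i\in\mathbb R$ is an attack signal.

**Assumption 1.** There is a fixed unknown set $W\subseteq\{1,\dots,p\}$ such that $a_i\equiv0$ for $i\notin W$, and $\operatorname{card}(W)\le q<p/2$ for a known integer $q$.

The signals $a_i$, $i\in W$, are unrestricted. A set of sensors is *attack-free* if it is disjoint from $W$.

Let $\mathcal J$ and $\mathcal S$ be the families of sets of $p-q$ and $p-2q$ sensors, respectively. Write $\mathcal B:=\mathcal J\cup\mathcal S$, and let $\mathcal B^*$ be the family of attack-free members of $\mathcal B$. Each $T\in\mathcal B$ drives an observer

$$
z_T^+=\Gamma_T(z_T,y^T,u),\qquad \hat x_T=\eta_T(z_T,y^T,u), \tag{2}
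$$

with error $e_T:=\hat x_T-x$.

**Definition 1** (Local Asymptotic Practical Observer [1]). System (2) is such an observer for (1) if there are a set-valued map $\mathcal D_T$, a KL-function $\beta_T$, and a constant $\nu_T\ge0$ such that $a^T\equiv0$ and $z_T(0)\in\mathcal D_T(x(0))$ imply

$$
|e_T(k)|\le\beta_T(|e_T(0)|,k)+\nu_T,\qquad k\ge0 .
$$

**Assumption 2.** Every observer in the bank satisfies Definition 1, and $z_T(0)\in\mathcal D_T(x(0))$ for $T\in\mathcal B^*$.

The initialization condition is implicit in [1]. There, $q$ is also taken to be the largest integer for which suitable observers exist. We do not need this maximality.

The estimator of [1, 3] scores each $J\in\mathcal J$ by

$$
\pi_J(k):=\max_{S\in\mathcal S,\ S\subseteq J}|\hat x_J(k)-\hat x_S(k)| \tag{3}
$$

and outputs

$$
\hat x(k):=\hat x_{\sigma(k)}(k),\qquad \sigma(k)\in\operatorname*{arg\,min}_{J\in\mathcal J}\pi_J(k), \tag{4}
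$$

with ties broken arbitrarily. We write

$$
e:=\hat x-x,\qquad e_0:=\max_{T\in\mathcal B^*}|e_T(0)| .
$$

**Theorem 1.** *Under Assumptions 1 and 2, the estimator (2)–(4) for system (1) satisfies*

$$
|e(k)|\le\beta(e_0,k)+\nu,\qquad k\ge0, \tag{5}
$$

*where $\beta:=3\max_{T\in\mathcal B}\beta_T$ is of class KL and $\nu:=3\max_{T\in\mathcal B}\nu_T$.*

This is the case of Theorem 2 below in which noise and disturbances are absent.

### 3.1 Example

The following example shows that the factor three in $\nu$ cannot be reduced. It is not used in the proof of the theorems.

**Example 1.** Let $q\ge1$ and $p>2q$. Take the scalar plant $x^+=x$ with outputs $y_i=x+b_i+a_i$, where $b_i=-1$ for $i<p-q$ and $b_i=1$ otherwise. Let each observer copy its last sensor, so that $\hat x_T=y_{\max T}$. Then $a^T\equiv0$ implies $|e_T|=1$, and Definition 1 holds with $\nu_T=1$ and any $\beta_T$.

Fix $\epsilon\in(0,2)$, and apply $a_i\equiv2-\epsilon$ on $W=\{p-q+1,\dots,p\}$. This gives

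$$
y_i-x=\begin{cases}-1,& i<p-q,\\ 1,& i=p-q,\\ 3-\epsilon,& i>p-q.\end{cases}
$$

The only attack-free member of $\mathcal J$ is $I=\{1,\dots,p-q\}$. It has error $1$, while its subset $\{1,\dots,p-2q\}$ has error $-1$. Hence $\pi_I\ge2$.

The set $J=\{q+1,\dots,p\}$ has error $3-\epsilon$. Every $S\in\mathcal S$ contained in $J$ has $\max S\ge p-q$, so its error is $1$ or $3-\epsilon$. Hence $\pi_J\le2-\epsilon<\pi_I$.

It follows that $\sigma(k)\ne I$. Thus $\max\sigma(k)\in W$, and $e(k)=3-\epsilon$ for every $k$. Letting $k\to\infty$ and then $\epsilon\to0$, we see that any bound (5) valid for all admissible attacks requires $\nu\ge3=3\max_T\nu_T$.

## 4. Robust Multi-Observer Based Estimator

Now consider

$$
x^+=F(x,u,d),\qquad y_i=g_i(x,u,m_i,a_i),\quad i=1,\dots,p, \tag{6}
$$

with process disturbance $d\in l_\infty$ and measurement noise $m=(m_1,\dots,m_p)\in l_\infty$. The bank (2) and the selection rule (3)–(4) are unchanged.

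**Definition 2** (Local ISS Practical Observer [1]). System (2) is such an observer for (6) if there are a set-valued map $\mathcal D_T$, a KL-function $\beta_T$, K-functions $\gamma_{1,T},\gamma_{2,T}$, and a constant $\nu_T\ge0$ such that $a^T\equiv0$ and $z_T(0)\in\mathcal D_T(x(0))$ imply

$$
|e_T(k)|\le\beta_T(|e_T(0)|,k)+\gamma_{1,T}(\|m^T\|_\infty)+\gamma_{2,T}(\|d\|_\infty)+\nu_T,\qquad k\ge0. \tag{7}
$$

**Assumption 3.** Every observer in the bank satisfies Definition 2, and $z_T(0)\in\mathcal D_T(x(0))$ for $T\in\mathcal B^*$.

**Theorem 2.** *Under Assumptions 1 and 3, the estimator (2)–(4) for system (6) satisfies*

$$
|e(k)|\le\beta(e_0,k)+\gamma_1(\|m\|_\infty)+\gamma_2(\|d\|_\infty)+\nu \tag{8}
$$

*for all $k\ge0$ and $m,d\in l_\infty$. The KL-function $\beta$, the K-functions $\gamma_1,\gamma_2$, and the constant $\nu$ are*

$$
\beta:=3\max_{T\in\mathcal B}\beta_T,\qquad \gamma_j:=3\max_{T\in\mathcal B}\gamma_{j,T}\ \ (j=1,2),\qquad \nu:=3\max_{T\in\mathcal B}\nu_T .
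$$

**Proof.** Fix $k$ and omit it from the notation. Since $\operatorname{card}(W)\le q$, there is an attack-free $I\in\mathcal J$. Let $\rho:=\max_{T\in\mathcal B^*}|e_T|$. For every $J\in\mathcal J$ and every attack-free $S\in\mathcal S$, the vectors $\hat x_J-\hat x_S$ and $e_J$ differ by $e_S$, so

$$
\big|\,|\hat x_J-\hat x_S|-|e_J|\,\big|\le\rho. \tag{9}
$$

*Some* $S\in\mathcal S$ contained in $\sigma$ is attack-free, because $\operatorname{card}(\sigma\setminus W)\ge p-2q$. *Every* $S\in\mathcal S$ contained in $I$ is attack-free. Therefore (9) and the minimality of $\pi_\sigma$ give

$$
|e_\sigma|-\rho\ \le\ \pi_\sigma\ \le\ \pi_I\ \le\ |e_I|+\rho. \tag{10}
$$

Thus $|e|\le3\rho$. Finally, $|e_T(0)|\le e_0$ and $\|m^T\|_\infty\le\|m\|_\infty$ for each $T\in\mathcal B^*$, so (7) shows that $3\rho$ is at most the right-hand side of (8). ∎

**Remark 1.** In [1], $e_0$ is the maximum of $|e_T(0)|$ over all of $\mathcal B$. That number is at least our $e_0$, and $\beta$ increases in its first argument. Hence (8) implies [1, Theorem 2] as stated, and (5) implies [1, Theorem 1]. The smaller $e_0$ has the advantage that it involves no corrupted measurement. By contrast, the initial error of an attacked observer can depend on $a(0)$ through $\eta_T$, as in Example 1.

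**Remark 2.** The proof concerns one trajectory and uses (7) only for $T\in\mathcal B^*$, so the maxima defining the gains may be restricted to $\mathcal B^*$. In this form it also covers the literal wording of the definitions in [1], where the observer gains may depend on the initial conditions. The estimator gains then inherit that dependence. Comparison functions defined only on intervals $[0,c)$ are handled in the same way on their common domain.

### 4.1 Comparison with Earlier Proofs

The table compares the proof above with the proof of [1, Theorem 2] and with that of its noise-free counterpart in [4, Appendix B]. Equation numbers in the two middle columns refer to the arXiv versions of those papers.

| Step | Proof in [1] | Proof in [4] | Proof above |
|---|---|---|---|
| Applying the observer bound | Three times: (20), (21), (23) | Twice: (26), (27) | Once |
| Estimating distances | Two derivations: (22), (24) | Two derivations: (25), (29) | One two-sided estimate |
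| Combining comparison functions | Two rounds of maxima: (22), (25) | A majorization lemma, then a maximum | One maximum, fixed in advance |

The two halves of (9) correspond to the two triangle inequalities of the earlier proofs, and the counting step is the one used in [1, 4]. What has been removed is the separate derivation of those inequalities and every intermediate comparison function.

This also settles a point left implicit in [1]. The final gains there involve an attack-free subset of $\sigma(k)$. That subset can change with $k$ and with the attack, so a further maximum is needed to obtain fixed functions. The gains in Theorem 2 depend only on the bank.

## 5. Conclusion

We have given a short proof of the multi-observer error bound of [1]. It assumes a fixed set of at most $q<p/2$ attacked sensors and a suitably initialized bank of local ISS practical observers. At each instant, the selected error is at most three times the largest attack-free error in the bank, and the theorem follows by applying the observer bound once. For $q\ge1$, Example 1 shows that the factor three in the offset is the best possible for this estimator.
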